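# A Short Proof of the Fenchel-Young Representation in Probability Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability distribution (PD) learning framework of Qi, Gong, and Li rests on a representation theorem: a loss that is extended convex in the prediction, and whose expectation is minimized at the mean label, is a Fenchel-Young loss up to a term depending only on the label. This paper gives a short, self-contained proof. We mix the label with a point mass at the prediction and differentiate once along a line segment. The result is a risk decomposition from which the generating function can be read off. The proof works on every convex domain and treats boundary points and interior points alike. A derivative-free variant covers nonsmooth losses and losses with infinite values, such as Cross-Entropy.

## I. Introduction

A loss for learning conditional distributions should be minimized, in expectation, at the mean label. Qi, Gong, and Li [1] combine this requirement with a convexity condition and conclude that the loss must have Fenchel-Young form. This is their Proposition 1. We regard it as the main theorem of [1], since the optimization and generalization results there are all formulated through it.

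The argument in [1] factors the gradient of the loss through a matrix field, differentiates again, and takes the generating function to have that field as its Hessian. This requires second derivatives, which the hypotheses do not state, and an integrability condition, which is not checked. The risk decomposition is derived afterwards.

We reverse that order. The contributions are as follows:

- We obtain the risk decomposition directly from optimality of the mean, by subtracting two functions of one real variable that have the same minimizer.
- We deduce the full representation from this identity, with an explicit generating function that is strictly convex, continuously differentiable, and unique up to an affine term.
- We show that a telescoping sum can replace the derivative, so that continuity of the loss suffices.

**Organization.** Section II discusses earlier proofs, and Section III fixes notation and hypotheses. Section IV states the results, and Section V concludes. The proofs are in the appendix.

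## II. Related work

The representation is classical in the language of Bregman divergences, and only the proof is offered as new. Earlier arguments fall into three groups. The accounts of [2]–[6] describe their methods from memory and are not line-by-line comparisons.

*Integration methods.* Savage [2] characterized the losses that elicit a mean. Banerjee, Guo, and Wang [3] proved a multivariate version under second-order smoothness. They show that the gradient of the loss is affine in the label, and then integrate a matrix field to obtain the generating function. This use of the first-order condition is known as Osband's principle [4]. The proof in [1] belongs to this group, and the theorem is restated in [7].

*Convex-analytic methods.* The closest work is that of Abernethy and Frongillo [5], who treat differentiable scoring rules for linear properties. They combine first-order conditions in the relative interior with the linear algebra of the map from distributions to means, and then apply Savage's supporting-hyperplane argument. Frongillo and Kash [6] remove differentiability using the theory of subgradients. Nowak-Vila, Bach, and Rudi [8] build on these two papers and derive differentiability of the generating function from continuity of the loss. They also observe that this function is the excess risk of a fixed prediction.

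*Methods that assume a decomposition.* Chodrow [9] recovers the Bregman form from a Jensen-gap identity, and Heskes [10] characterizes the losses that have a clean bias-variance decomposition. Both take as a hypothesis an identity of the kind that must be proved here.

We share with [5], [6] the idea of comparing distributions with equal means, and we use the generating function of [8]. The simplification comes from mixing with a point mass at the prediction itself, which confines the comparison to one segment. No matrix field is integrated, no distribution has to be selected for each mean, and no subgradient theory is needed. The proof also has no separate passage from the relative interior to the boundary.

## III. Preliminaries

### A. Notation

*1.* Labels and predictions lie in a nonempty convex set $C\subseteq\mathbb R^d$, such as the probability simplex $\Delta$. The set need not be open, closed, or full-dimensional. We write $V=\operatorname{span}(C-C)$, and $\delta_q$ for the point mass at $q$.

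*2.* A function $F:C\to\mathbb R$ is differentiable at $p$ if, for some $v\in V$,
$$F(q)=F(p)+\langle v,q-p\rangle+o(\|q-p\|_2)\quad\text{as } q\to p\text{ in }C.$$
This $v$ is unique and is denoted by $\nabla F(p)$. For open $C$ it is the usual gradient.

*3.* For $\Phi:C\to\mathbb R$, the conjugate and the Fenchel-Young loss [11] are
$$\Phi^*(v)=\sup_{q\in C}\{\langle q,v\rangle-\Phi(q)\},\qquad d_\Phi(q,v)=\Phi(q)+\Phi^*(v)-\langle q,v\rangle .$$

*4.* We write $p_\Phi^*=\nabla\Phi(p)$, as in the notation section and the proof of [1]. The statement of Proposition 1 in [1] has $\nabla\Phi^*(p)$ instead, which is a misprint. Indeed, the loss $(q-p)^2$ on $\mathbb R$ forces $\Phi(q)=q^2+bq+c$ with dual point $2p+b$, whereas $\nabla\Phi^*(p)=(p-b)/2$.

### B. Lemmas

Besides one-variable calculus, we need only the usual description of affine functions.

**Lemma 1.** *Suppose $A:C\to\mathbb R$ satisfies $A((1-t)a+tb)=(1-t)A(a)+tA(b)$ for all $a,b\in C$ and $t\in[0,1]$. Then $A=\langle v,\cdot\rangle+c$, where $v\in V$ depends linearly on the values of $A$ at finitely many fixed points of $C$.*

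For completeness, Appendix C proves this standard fact.

### C. Setting and basics

Let $\ell:C\times C\to\mathbb R$ be a loss, with the label as first argument. PD learning imposes two conditions.

- *Extended convexity.* Each $F=\ell(q,\cdot)$ is differentiable, and
$$F(p')-F(p)-\langle\nabla F(p),p'-p\rangle\ge\|a(p'-p)\|_2^r/r\quad\text{for all }p,p'\in C,$$
for some $a>0$ and $r>1$.
- *Expectation optimality.* For every random label $W$ in $C$, the function $p\mapsto\mathbb E\,\ell(W,p)$ attains its minimum at $\mathbb EW$.

The first condition makes $\ell(q,\cdot)$ strictly convex. The second, applied to $W\equiv q$, places its minimum at $q$. Together they therefore imply the following weaker conditions, which are all that we use.

- **(A1)** Each $\ell(q,\cdot)$ is differentiable on $C$.
- **(A2)** $\ell(q,p)>\ell(q,q)$ whenever $p\ne q$.
- **(A3)** Expectation optimality holds for random labels with at most three values.

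No regularity in the label is assumed.

## IV. Loss functions in PD learning

### A. Representation of differentiable losses

The following statement contains Proposition 1 of [1].

**Proposition 1 (Fenchel-Young representation).** *Let $\ell$ satisfy extended convexity and expectation optimality, or merely (A1)–(A3). Fix any $z\in C$ and put $\Phi(q)=\ell(q,z)-\ell(q,q)$. Then $\Phi$ is strictly convex and continuously differentiable on $C$, and*
$$\ell(q,p)-\ell(q,q)=d_\Phi(q,p_\Phi^*)\qquad\text{for all }q,p\in C. \tag{1}$$
*Any other generating function satisfying (1) differs from $\Phi$ by an affine function.*

Appendix A contains the proof.

The idea is that a random label and its mean lead to the same optimal prediction, and continue to do so when both are mixed with $\delta_p$. As the mixing weight grows, this common optimum travels from the mean to $p$. The difference between the two risks is therefore stationary at every point along the way, and hence constant.

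### B. Nonsmooth losses and infinite values

Cross-Entropy is infinite at some boundary predictions. With a one-hot label and at least three classes, it also fails to be strictly convex in the prediction. The next statement covers it.

**Proposition 2.** *Let $\ell:C\times C\to\mathbb R\cup\{+\infty\}$ satisfy (A2) and (A3), and let each $\ell(q,\cdot)$ be continuous on the set where it is finite. Suppose $\ell$ is finite on $C\times P$, where $P\subseteq C$ is nonempty and open relative to $C$. Fix $z\in P$ and define $\Phi$ as above. Then $\Phi$ is strictly convex on $C$ and continuously differentiable on $P$, and the identity in (1) holds for all $q\in C$ and $p\in P$.*

Appendix B contains the proof, in which only the first step changes.

As an example, take $C=\Delta$ and $\ell(q,p)=-\sum_{i:q_i>0}q_i\log p_i$, and let $P$ consist of the strictly positive distributions. Conditions (A2) and (A3) follow from Gibbs' inequality and linearity in $q$. Choosing $z$ uniform gives $\Phi(q)=\sum_iq_i\log q_i+\log d$, the negative entropy up to a constant.

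## V. Conclusion

The Fenchel-Young representation follows from one identity, and that identity follows from one derivative along a segment. Extended convexity serves only to provide continuity and a unique best prediction for each label. The form of the loss is then determined by expectation optimality.

## References

[1] B. Qi, W. Gong, and L. Li, "Probability distribution learning framework and its application in understanding deep learning," arXiv:2406.05666, 2024.

[2] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, pp. 783–801, 1971.

[3] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2664–2669, 2005.

[4] K. Osband, "Providing incentives for better cost forecasting," Ph.D. dissertation, Univ. of California, Berkeley, 1985.

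[5] J. D. Abernethy and R. M. Frongillo, "A characterization of scoring rules for linear properties," in *Proc. COLT*, 2012, pp. 27.1–27.13.

[6] R. Frongillo and I. A. Kash, "Vector-valued property elicitation," in *Proc. COLT*, 2015, pp. 710–727.

[7] B. Qi, "Conjugate learning theory: Uncovering the mechanisms of trainability and generalization in deep neural networks," arXiv:2602.16177, 2026.

[8] A. Nowak-Vila, F. Bach, and A. Rudi, "A general theory for structured prediction with smooth convex surrogates," arXiv:1902.01958, 2019.

[9] P. S. Chodrow, "Equivalence of informations characterizes Bregman divergences," arXiv:2501.02104, 2025.

[10] T. Heskes, "Bias-variance decompositions: The exclusive privilege of Bregman divergences," arXiv:2501.18581, 2025.

[11] M. Blondel, A. F. T. Martins, and V. Niculae, "Learning with Fenchel-Young losses," *J. Mach. Learn. Res.*, vol. 21, no. 35, pp. 1–69, 2020.

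[12] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.

## Appendix for Proofs

Throughout, $D(q,p)=\ell(q,p)-\ell(q,q)$, so that $\Phi=D(\cdot,z)$. Subtracting a function of the label preserves all the hypotheses.

### A. Proof of Proposition 1

*Step 1: Risk decomposition.* Let $W$ take at most two values in $C$, and let $m=\mathbb EW$. Fix $p\in C$ and put $p_t=(1-t)m+tp$. For $0<t<1$, the distributions $(1-t)\operatorname{Law}(W)+t\delta_p$ and $(1-t)\delta_m+t\delta_p$ both have mean $p_t$. By (A3), the functions
$$s\mapsto(1-t)\,\mathbb E D(W,p_s)+tD(p,p_s),\qquad s\mapsto(1-t)\,D(m,p_s)+tD(p,p_s)$$
on $[0,1]$ are both minimized at $s=t$, so both derivatives vanish there. Subtracting shows that $J(s)=\mathbb ED(W,p_s)-D(m,p_s)$ satisfies $J'(t)=0$. This holds for every $t\in(0,1)$, and $J$ is continuous on $[0,1]$. Hence $J(1)=J(0)$, that is,
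$$\mathbb ED(W,p)-D(m,p)=\mathbb ED(W,m). \tag{2}$$

*Step 2: The generating function.* By (A2), the right side of (2) is positive for nonconstant $W$. So (2) at $p=z$ says that $\Phi$ is strictly convex.

The right side is also independent of $p$. So $A_p=D(\cdot,z)-D(\cdot,p)$ satisfies $\mathbb EA_p(W)=A_p(\mathbb EW)$, and it is affine with some slope $v_p\in V$ (Lemma 1). Since $A_p(p)=\Phi(p)$,
$$D(q,p)=\Phi(q)-\Phi(p)-\langle v_p,q-p\rangle . \tag{3}$$

*Step 3: The dual point.* Each value $A_p(q)$ is continuous in $p$, so $v_p$ is too (Lemma 1). By (3), as $q\to p$,
$$0\le D(q,p)\le D(q,p)+D(p,q)=\langle v_q-v_p,\,q-p\rangle=o(\|q-p\|_2).$$
Thus $\nabla\Phi(p)=v_p$. Since $D\ge0$, (3) also shows that $\langle q,v_p\rangle-\Phi(q)$ is largest at $q=p$. Therefore $\Phi^*(v_p)=\langle p,v_p\rangle-\Phi(p)$, and (3) is exactly (1).

Finally, if $\Psi$ also satisfies (1), then $\Phi(q)=d_\Psi(q,z_\Psi^*)$, which is $\Psi(q)$ plus an affine function of $q$. ∎

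### B. Proof of Proposition 2

Since $\ell(q,q)\le\ell(q,z)<\infty$, the function $D$ is well defined and $\Phi$ is finite. It suffices to prove (2) for $p\in P$. Steps 2 and 3 then apply unchanged, because every $q\in C$ close to $p$ also lies in $P$. We use the sandwich argument familiar from uniqueness of payments in auction theory [12].

Take $W$ and $m$ as in Step 1. For $\lambda>0$, put
$$r_\lambda=\frac{m+\lambda p}{1+\lambda},\quad f(\lambda)=\mathbb ED(W,r_\lambda),\quad h(\lambda)=D(m,r_\lambda),\quad g(\lambda)=D(p,r_\lambda).$$
The two mixtures of Step 1 with $t=\lambda/(1+\lambda)$ have optimal prediction $r_\lambda$. Their risks at $p$ are finite, so $f$, $h$, and $g$ are finite. Likewise, $\mathbb ED(W,m)\le\mathbb ED(W,p)<\infty$.

For $F\in\{f,h\}$ and $\kappa,\lambda>0$, (A3) gives $F(\lambda)+\lambda g(\lambda)\le F(\kappa)+\lambda g(\kappa)$. Combining this with the same inequality for $\kappa$ and $\lambda$ exchanged, we get
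$$\kappa\,[g(\kappa)-g(\lambda)]\le F(\lambda)-F(\kappa)\le\lambda\,[g(\kappa)-g(\lambda)].$$
The increments of $f$ and $h$ lie in the same interval, so $K=f-h$ satisfies
$$|K(\lambda)-K(\kappa)|\le(\lambda-\kappa)\,[g(\kappa)-g(\lambda)].$$
Summing over $n$ equal parts of an interval $[a,b]\subset(0,\infty)$ gives
$$|K(b)-K(a)|\le\frac{b-a}{n}\,[g(a)-g(b)].$$
Letting $n\to\infty$ shows that $K$ is constant. By continuity of the loss where it is finite, $K(\lambda)$ tends to the left side of (2) as $\lambda\to\infty$, and to the right side as $\lambda\to0$. This proves (2). ∎

### C. Proof of Lemma 1

Fix a maximal affinely independent set $a_0,\dots,a_k\in C$. There is a unique function $L=\langle v,\cdot\rangle+c$ with $v\in V$ that agrees with $A$ at these points, and $v$ is linear in the values $A(a_i)$.

The difference $R=A-L$ preserves convex combinations, so it vanishes on the simplex with vertices $a_i$. Let $b$ be the barycenter of that simplex. For $q\in C$ and small $t>0$, the point $(1-t)b+tq$ lies in the simplex. Hence $0=R((1-t)b+tq)=tR(q)$, and $A=L$. ∎
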